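# Which sequences of disagreements are possible in long-term prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vovk showed that if two forecasters repeatedly forecast an infinite sequence of observations from a finite set, and neither is discredited by betting, then the total variation distance between their forecasts tends to zero. This paper determines which sequences of distances are possible. A prescribed sequence can be produced against every betting strategy, with the bettor's capital staying bounded, if and only if it tends to zero and an explicit functional $\rho$ of its nested excursions is finite. The forecasters may use side information, as Vovk's protocol permits. For finite sequences bounded by 1, the logarithmic capital available to a bettor who knows the sequence is of order $\rho^2$, up to an additive constant. The criterion cannot be expressed through crossing numbers or $\psi$-variation, and no single betting strategy enforces it for all sequences at once.

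## 1 Introduction

Suppose that at every step two forecasters announce probability measures for the infinite future, and a third player, Sceptic, bets against each of them. Vovk (2023a, Theorem 4) proved that Sceptic can make one of his two capitals tend to infinity unless the total variation distance $d_n$ between the forecasts tends to 0. This is a game-theoretic form of the theorem of Blackwell and Dubins (1962), and an instance of what Dawid (1984) called Jeffreys's law. Vovk asks whether it can be made quantitative, as it can for one-step-ahead prediction.

We find how far the conclusion $d_n\to0$ can be strengthened, by identifying the sequences $(d_n)$ that no strategy for Sceptic can rule out. The answer is governed by a functional $\rho$, which is determined on finite sequences by two rules:

- placing sequences side by side, separated by zeros, adds their values of $\rho^2$;
- adding a constant to a sequence adds that constant to $\rho$.

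Thus successive disagreements add up in squares, while nested disagreements add up linearly.

Section 2 states the criterion and its non-asymptotic version. Section 3 shows that the criterion depends on the order in which the oscillations of $d_n$ occur, and that there is no strongest Jeffreys's law for these distances. The main proofs are in Sect. 4. They consist of a construction of forecasters who follow a prescribed sequence exactly, and a matching inequality for martingales in two filtrations. Section 5 discusses earlier work, and Sect. 6 lists open questions.

## 2 A converse to Jeffreys's law

Fix a finite observation space $\mathbf Y$ with at least two elements. The following is Protocol 3 of Vovk (2023a), with each finite portfolio of tickets written as its payoff function. The index $\iota$ ranges over $\{\mathrm I,\mathrm{II}\}$.

**Protocol 1.**

> $\mathcal K^{\mathrm I}_0=\mathcal K^{\mathrm{II}}_0:=1$
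>
> FOR $n=1,2,\dots$:
>
> 1. The forecasters announce probability measures $P_n^{\mathrm I},P_n^{\mathrm{II}}$ on $\mathbf Y^\infty$.
> 2. IF $n>1$: $\ \mathcal K^\iota_{n-1}:=\mathcal K^\iota_{n-2}+\int g^\iota_{n-1}(y_{n-1}z)\,P^\iota_n(\mathrm dz)-\int g^\iota_{n-1}\,\mathrm dP^\iota_{n-1}$.
> 3. Sceptic announces $g_n^{\mathrm I},g_n^{\mathrm{II}}:\mathbf Y^\infty\to\mathbb R$, each depending on finitely many coordinates.
> 4. Reality announces $y_n\in\mathbf Y$.

Here $P^\iota_n$ is a forecast for $(y_n,y_{n+1},\dots)$. Sceptic's strategies must keep both capitals nonnegative, and they need not be measurable.

The *profile* of a play is the sequence $d_n:=\|P_n^{\mathrm I}-P_n^{\mathrm{II}}\|\in[0,2]$, where $\|P-Q\|:=2\sup_E|P(E)-Q(E)|$. A set of profiles is *enforceable* if Sceptic can guarantee that either the profile belongs to it or one of his capitals is unbounded. Requiring a capital to tend to infinity gives the same notion (Shafer and Vovk, 2019, Proposition 11.2). Vovk's theorem says that $\{d:d_n\to0\}$ is enforceable.

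A sequence $d\in[0,2]^\infty$ is *attainable* if, against every strategy for Sceptic, some play has profile $d$ and bounded capitals. The attainable sequences are therefore the intersection of all enforceable sets.

Let $d$ be a finite or infinite nonnegative sequence. An *excursion* at level $h\ge0$ is a maximal interval of indices on which $d_n>h$. Write $\mathcal E_h$ for the set of these excursions, and put
$$
\rho(d):=\sup_\pi\int_0^\infty\sum_{J\in\mathcal E_h}\sqrt{\pi(J)}\;\mathrm dh, \tag{1}
$$
where $\pi$ ranges over the probability measures on the indices.

**Theorem 2.** *A sequence $d\in[0,2]^\infty$ is attainable if and only if $d_n\to0$ and $\rho(d)<\infty$.*

The same functional measures how much Sceptic can win.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds for every $d\in[0,2]^\infty$.*

*(a) Sceptic has a strategy, depending on $d$, which guarantees for all $N$ that*
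$$
\ln\mathcal K^{\mathrm I}_{N-1}+\ln\mathcal K^{\mathrm{II}}_{N-1}\ge c\,\rho(d_1,\dots,d_N)^2-C
$$
*whenever the first $N$ distances are $d_1,\dots,d_N$.*

*(b) If $d_n\to0$, $D:=\sup_nd_n<2$ and $\rho(d)<\infty$, then the forecasters and Reality have a joint strategy that produces the profile $d$ and guarantees, for all $n$,*
$$
(1+\mathcal K^{\mathrm I}_n)(1+\mathcal K^{\mathrm{II}}_n)\le4\exp\frac{64\,\rho(d)^2}{(2-D)^2}.
$$

Padding a finite sequence with zeros does not change $\rho$. So for finite sequences bounded by 1, the best guarantee for $\ln\mathcal K^{\mathrm I}+\ln\mathcal K^{\mathrm{II}}$ lies between $c\rho^2-C$ and $64\rho^2+\ln4$.

## 3 Nested disagreements

For an increasing function $\psi\ge0$, the *$\psi$-variation* of $d$ is the supremum of $\sum_l\psi(|d_{n_{l+1}}-d_{n_l}|)$ over $n_1<n_2<\cdots$. For $\psi(u)=u^2$ we call it the 2-variation.

**Lemma 4.**

1. *$\rho(d_1,\dots,d_N)\uparrow\rho(d)$, and no block of consecutive terms has larger $\rho$ than $d$.*
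2. *If $d$ is cut into consecutive blocks $d^{(l)}$, then $\rho(d)^2\le\sum_l\rho(d^{(l)})^2$. Equality holds if every block ends with 0.*
3. *$\rho(d)\le d_1+\sum_n(d_{n+1}-d_n)^+$.*
4. *The 2-variation of $d$ is at most $2\rho(d)^2$.*

*Proof.* For 1, restrict $\pi$ and use monotone convergence. For 2, use the subadditivity of the square root and the Cauchy–Schwarz inequality. When the blocks end with 0, no excursion meets two of them, and we can give them masses proportional to $\rho(d^{(l)})^2$, finitely many at a time. For 3, replace $\sqrt{\pi(J)}$ by 1.

For 4, take finitely many indices $s_1<t_1\le s_2<t_2\le\cdots$ with $a_l:=d_{s_l}-d_{t_l}>0$, and let $\pi(s_l)$ be proportional to $a_l^2$. For $h\in[d_{t_l},d_{s_l})$ the excursion containing $s_l$ ends before $t_l$, so different $l$ give different excursions. Hence $\rho(d)\ge(\sum_la_l^2)^{1/2}$. Rises are treated symmetrically. ∎

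In particular, every sequence decreasing to 0 is attainable, however slowly it decreases. The sequence $(a_1,0,a_2,0,\dots)$ is attainable exactly when $\sum a_l^2<\infty$. Every attainable sequence has finite 2-variation. The next result shows that no condition of this last kind can replace (1).

**Corollary 5.** *There are two sequences tending to 0, one attainable and the other not, with the following properties. Each is a permutation of the other. They cross every interval the same number of times. They have the same $\psi$-variation for every $\psi$, and their 2-variation is finite.*

*Proof.* For an integer $K\ge1$ and $1\le i<4^K$ put $\gamma_i:=2^{\nu(i)-K}/K$, where $4^{\nu(i)}$ is the largest power of 4 dividing $i$. Consider the block
$$
0,\ \tfrac1K,\ \tfrac1K-\gamma_1,\ \tfrac1K,\ \tfrac1K-\gamma_2,\ \dots,\ \tfrac1K-\gamma_{4^K-1},\ \tfrac1K,\ 0 .
$$
Let $\pi$ be uniform on its $4^K$ peaks. For $0\le l<K$ and $1-Kh\in(2^{l-1-K},2^{l-K}]$ there are $4^{K-l}$ excursions of equal mass. These levels contribute $1/(2K)$ to (1), so the block has $\rho\ge1/2$.

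Now sort the $\gamma_i$ in decreasing order. At each level $h<1/K$, every excursion except the last is a single peak, and the $i$th peak is such an excursion only if $\gamma_i\ge1/K-h$. The sorted block therefore has
$$
\rho\le\frac1K+\Bigl(\sum_i\gamma_i^2\Bigr)^{1/2}=\frac1K+\sqrt{\frac3{4K}}\le\frac2{\sqrt K}.
$$
Concatenate the blocks for $K=1,4,9,\dots$, once unsorted and once sorted. By Lemma 4 and Theorem 2, only the sorted sequence is attainable.

Sorting does not affect crossing numbers. In both sequences, $|d_t-d_s|$ is at most the largest one-step increment between $s$ and $t$. So their $\psi$-variation is $\sum_n\psi(|d_{n+1}-d_n|)$, which sorting does not affect either. The 2-variation is finite by Lemma 4. ∎

The dependence of Sceptic's strategy on $d$ in Theorem 3 is unavoidable.

**Proposition 6.** *The set $\{d:\rho(d)<\infty\}$ is not enforceable. Consequently there is no smallest enforceable set.*

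## 4 Proofs

### 4.1 Proof of Theorem 3(b)

Our forecasters will be Bayesians who see the same signals but disagree about their means. Let $\xi_1,\xi_2,\dots$ be independent random elements, where $\xi_{n+1}$ consists of a real signal $x_n$ and an independent remainder. Forecaster I takes $x_n\sim N(a_n,1)$ and Forecaster II takes $x_n\sim N(-a_n,1)$. They agree on the laws of $\xi_1$ and of the remainders.

Let $y_n$ be a measurable function of $\xi_1,\dots,\xi_{n+1}$. Define $P_n^\iota$ as the law of $(y_n,y_{n+1},\dots)$ when $\xi_1,\dots,\xi_n$ are held fixed and the other $\xi$'s have the laws adopted by Forecaster $\iota$.

**Lemma 7.** *Sceptic's opponents can choose the values of $\xi_1,\xi_2,\dots$ so that $(1+\mathcal K_n^{\mathrm I})(1+\mathcal K_n^{\mathrm{II}})\le4\exp\sum_ua_u^2$ for all $n$.*

*Proof.* Put $Z_n^\pm:=\exp\sum_{u\le n}(\pm a_ux_u-a_u^2/2)$ and
$$
\Pi_n:=Z_n^+(1+\mathcal K_n^{\mathrm I})+Z_n^-(1+\mathcal K_n^{\mathrm{II}}).
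$$
Choose $\xi_1$ arbitrarily. Once Sceptic has moved at step $n$, $\Pi_n$ is a measurable function of $\xi_{n+1}$. By Fubini's theorem its mean is $\Pi_{n-1}$ under the neutral law, in which $x_n\sim N(0,1)$. So $\xi_{n+1}$ can be chosen with $\Pi_n\le\Pi_{n-1}$. Since $\Pi_0=4$ and $Z_n^+Z_n^-\ge\exp(-\sum_ua_u^2)$, the inequality between the arithmetic and geometric means completes the proof. ∎

Let $d$ be as in Theorem 3(b). We may assume $\rho:=\rho(d)>0$. For $n\le e$ put
$$
\delta_{n,e}:=\Bigl(\min_{n\le u\le e}d_u-d_{e+1}\Bigr)^+ .
$$
This is the measure of the set of levels at which $n$ lies in an excursion ending at $e$. It is nondecreasing in $n$, and $\sum_{e\ge n}\delta_{n,e}=d_n$ because $d$ tends to 0. Write $\omega[n,e]:=\omega_n+\dots+\omega_e$ and $0/0:=0$.

**Lemma 8.** *There are $\omega_n\ge0$ with $\sum_n\omega_n\le1$ such that*
$$
\sum_{e\ge n}\frac{\delta_{n,e}}{\sqrt{\omega[n,e]}}\le2\rho\qquad\text{for all }n. \tag{2}
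$$

*Proof.* First consider a finitely supported sequence whose functional (1) is at most $\rho$. Going backwards in $n$, let $\omega_n$ be the least nonnegative number satisfying (2). Then (2) is an equality whenever $\omega_n>0$. Writing $|\omega|:=\sum_n\omega_n$, we get
$$
2\rho|\omega|=\int\sum_{J\in\mathcal E_h}\sum_{n\in J}\frac{\omega_n}{\sqrt{\omega[n,\max J]}}\,\mathrm dh
\le2\int\sum_{J\in\mathcal E_h}\sqrt{\omega(J)}\,\mathrm dh\le2\rho\sqrt{|\omega|},
$$
so $|\omega|\le1$. In general, apply this to $(d-\kappa)^+$, let $\kappa\to0$ along a sequence for which every $\omega_n$ converges, and use Fatou's lemma. ∎

Set $\sigma:=8\rho/(2-D)$ and $a_n:=\sigma\sqrt{\omega_n}$. The distance between the two laws of $(x_n,\dots,x_e)$ is
$$
\tau_{n,e}:=2\,\mathbb P\bigl(|Z|\le\sigma\sqrt{\omega[n,e]}\bigr),\qquad Z\sim N(0,1).
$$
We will make the future observations reveal exactly these signals with probability $p_{n,e}:=\delta_{n,e}/\tau_{n,e}$. Since $\mathbb P(|Z|\le t)\ge t/(t+2)$, Lemma 8 gives
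$$
\sum_{e\ge n}p_{n,e}\le\frac D2+\frac{2\rho}\sigma<1 .
$$
Both $p_{n,e}$ and
$$
q_{n,e}:=\frac{p_{n,e}}{1-\sum_{e'>e}p_{n,e'}}\in[0,1)
$$
are nondecreasing in $n\le e$. Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. The product $\prod_{e'>e}(1-q_{n,e'})$ telescopes to $1-\sum_{e'>e}p_{n,e'}$. Hence
$$
e_n:=\max\{e\ge n:U_e<q_{n,e}\}
$$
equals $e$ with probability $p_{n,e}$. With the remaining probability the set is empty.

For each pair $n\le e$ form a *message*. It is $(x_n,\dots,x_e)$ if $U_e<q_{n,e}$, and a blank otherwise. Encode it in $\{0,1\}^\infty$ by a Borel injection, and add, modulo 2, an independent uniform *key* $k_{n,e}\in\{0,1\}^\infty$. Identify 0 and 1 with two elements of $\mathbf Y$, and write the resulting ciphertext into the sequence $y$, on an infinite set of positions greater than $e$. Different pairs use disjoint sets of positions, and unused positions carry 0. Finally, put
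$$
\xi_1:=(k_{1,e})_{e\ge1},\qquad\xi_{n+1}:=\bigl(x_n,U_n,(k_{n+1,e})_{e>n}\bigr).
$$
Then $y_n$ is a function of $\xi_1,\dots,\xi_n$.

Fix any values of $\xi_1,\dots,\xi_n$. The ciphertexts, indexed by pairs $(u,e)$, are of three kinds.

- Those with $e<n$ are constants.
- Those with $u>n$ have undisclosed keys. For both forecasters they are uniform and independent of each other and of all messages.
- Those with $u\le n\le e$ lie entirely in the future and have known keys, so they are equivalent to their messages.

The pattern of blanks among the messages of the third kind has the same law for both forecasters and is independent of the signals. It determines $e_n$. Because $q_{u,e}$ is nondecreasing in $u$, the undisclosed signals contained in these messages are exactly $x_n,\dots,x_{e_n}$, and there are none if $e_n$ is undefined. Therefore
$$
\|P_n^{\mathrm I}-P_n^{\mathrm{II}}\|=\sum_{e\ge n}p_{n,e}\tau_{n,e}=d_n .
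$$
Since $\sum_na_n^2\le\sigma^2$, Lemma 7 proves Theorem 3(b). ∎

### 4.2 A martingale inequality

The next proposition is the core of Theorem 3(a). In its application, $B_n$ is the posterior probability that Forecaster I is right, and $M_n$ is the same probability given, in addition, the future observations being forecast.

**Proposition 9.** *There is an absolute constant $A\ge2$ with the following property. On a finite probability space, let $\mathcal F_n\subseteq\mathcal G_n$, $1\le n\le N$, be filtrations and let $M$ be a $[0,1]$-valued $(\mathcal G_n)$-martingale. Put*
$$
B_n:=\mathbb E(M_n\mid\mathcal F_n),\qquad L_n:=M_n-B_n,\qquad v_n:=B_n(1-B_n)/2 .
$$
*If $\mathbb Ev_N\ge1/16$ and the constants $d_1,\dots,d_N\in[0,2]$ satisfy*
$$
v_n(d_n-1/N)\le\mathbb E(L_n^+\mid\mathcal F_n)\le v_nd_n\qquad\text{for all }n, \tag{3}
$$
*then $\rho(d)\le A$.*

The proof bounds $\rho(d)$ by the drops of $d$ over windows of all scales, and then bounds each drop by a stopping argument. Because $d$ is not random, it suffices to bound each drop at a single well-chosen outcome.

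Throughout, $C$ denotes absolute constants, $\mathbb E_u:=\mathbb E(\cdot\mid\mathcal F_u)$, and $\Delta X_u:=X_{u+1}-X_u$. Notice that $B$ is a martingale and $v$ is a supermartingale with values in $[0,1/8]$. Each of $\sum_u\mathbb E(\Delta B_u)^2$ and $\sum_u\mathbb E(\Delta M_u)^2$ is at most $1/4$.

For convex $\varphi$ put $D_\varphi(x,x'):=\varphi(x')-\varphi(x)-\varphi'(x)(x'-x)\ge0$. For a martingale $X$ and a stopping time $\tau\ge i$,
$$
\mathbb E\sum_{i\le u<\tau}D_\varphi(X_u,X_{u+1})=\mathbb E\varphi(X_\tau)-\mathbb E\varphi(X_i)=\mathbb ED_\varphi(X_i,X_\tau), \tag{4}
$$
and the same holds conditionally on the information at time $i$.

**Windows.** Let $\pi$ attain the supremum in (1). With $\Delta B_0=\Delta B_N:=0$, define a clock by
$$
\omega_n:=\pi(n)+1/N+\mathbb E(\Delta B_{n-1})^2+\mathbb E(\Delta B_n)^2,\qquad T_n:=\omega_1+\dots+\omega_n<3 .
$$
It suffices to bound the finite number $S:=\int\sum_{J\in\mathcal E_h}\sqrt{\omega(J)}\,\mathrm dh\ge\rho(d)$.

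For real $t$ let $n(t):=1+\#\{1\le u<N:T_u\le t\}$. For an interval $I=(t_I,t_I+4^{-k}]$ put
$$
\epsilon_I:=2^{-k},\qquad i_I:=n(t_I),\qquad j_I:=n(t_I+4^{-k}).
$$
We omit the subscript $I$ when it is clear. For $1\le u<N$ we have $i\le u<j$ if and only if $T_u\in I$.

Let $\theta$ be an auxiliary uniform point of $[0,1)$, with expectation $\mathbb E_\theta$. For $0\le k\le\log_4N$, the *windows of generation $k$* are the intervals of length $4^{-k}$ that partition $(\theta-1,\theta+3]$. For measurable $F\ge0$,
$$
\int_0^3F\le\mathbb E_\theta\sum_{I\text{ of generation }k}|I|\,F(t_I)\le\int_{-1}^4F. \tag{5}
$$

Call $I$ *regular* if $\sum_{i\le u<j}\omega_u\le2|I|$. We always have $\sum_{i<u<j}\omega_u\le|I|$, so an irregular $I$ contains $T_i$ and has $\omega_i>|I|$. The irregular windows of all generations therefore have total length at most $\frac43T_N\le4$.

For regular $I$ and $i\le u\le j$ put
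$$
b_u:=d_u-\min_{i\le w\le j}d_w,\qquad a_I:=b_i,\qquad\beta_I:=\Bigl(\frac1{|I|}\sum_{i\le u<j}\omega_ub_u^{3/2}\Bigr)^{2/3}.
$$
For irregular $I$ put $a_I=\beta_I:=0$. Sums over $I$ below are over all windows.

**Lemma 10.** *We have $S\le10+2\,\mathbb E_\theta\sum_I\epsilon_Ia_I$, and $\sum_I\epsilon_I\beta_I\le CS$ for every $\theta$.*

*Proof.* The excursions containing $N$ contribute at most $2\sqrt3$ to $S$, and those with $\omega(J)>1$ contribute at most 6. Any other excursion $J$ has a rank $k\in[0,\log_4N]$ defined by $4^{-k-1}<\omega(J)\le4^{-k}$, and
$$
\sqrt{\omega(J)}\le2^{k+1}\int_0^{T_N}1_{\{n(t)\in J\}}\,\mathrm dt .
$$
Suppose that $t\in[0,T_N)$ and that $n(t)$ lies in an excursion $J$ of rank $k$ at level $h$. Then $I:=(t,t+4^{-k}]$ is regular and contains $T_{\max J}$. Thus $\min_{i\le w\le j}d_w\le h<d_i$. For given $t$ and $k$, such levels have measure at most $a_I$. The first claim now follows from (5).

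For the second claim, let $I$ be regular and $h_I:=\min_{i\le w\le j}d_w$. By Minkowski's inequality,
$$
\beta_I\le\int_{h_I}^2\sum_{J\in\mathcal E_h}\Bigl(\frac{\omega(J\cap[i,j))}{|I|}\Bigr)^{2/3}\mathrm dh .
$$
An excursion that contributes here meets $[i,j)$ but does not contain $[i,j]$. So $[i,j)$ contains $\min J-1$ or $\max J$. For a given $J$ this happens for at most two windows in each generation. Finally,
$$
\sum_k2^{-k}\min\bigl(4^k\omega(J),2\bigr)^{2/3}\le C\sqrt{\omega(J)} .\qquad∎
$$

**The drop over one window.** For every window $I$ let $E_I:=\{L_i>\epsilon\}$ and
$$
\begin{aligned}
e_I&:=\mathbb E_i\bigl(L_i1_{\{0<L_i\le\epsilon\}}\bigr),\\
\zeta_I&:=\mathbb E_i\sum_{i\le u<j}|\Delta B_u|1_{\{|\Delta B_u|>\epsilon\}},\\
r_I&:=\mathbb E_i\bigl|\mathbb P(E_I\mid\mathcal F_j)-\mathbb P(E_I\mid\mathcal F_i)\bigr| .
\end{aligned}
$$

**Lemma 11.** *For each $\eta\in(0,1)$ and each window $I$ there is a random variable $Y_I\ge0$ with $\mathbb EY_I\le C\eta^{-3/2}$ such that*
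$$
v_ia_I\le1/N+\eta\beta_I+e_I+\zeta_I+\epsilon_Ir_IY_I .
$$

*Proof.* We may assume $a_I>0$. Then $I$ is regular and $\lambda:=\eta\beta_I>0$. Choose $s\in[i,j]$ with $b_s=0$. Work on an atom of $\mathcal F_i$, and take any $r>r_I$. Put
$$
R_u:=\mathbb P(E_I\mid\mathcal F_u)-\mathbb P(E_I\mid\mathcal F_i),\qquad\tau:=\min\{u\ge i:|R_u|\ge rb_u/\lambda\}\le s .
$$
Then $\mathbb E_i|R_\tau|\le r$, and hence $\mathbb E_ib_\tau\le\lambda$. Since $E_I\in\mathcal G_i$, optional stopping and (3) give
$$
\begin{aligned}
v_i(d_i-1/N)-e_I&\le\mathbb E_i(1_{E_I}L_i)=\mathbb E_i(1_{E_I}L_\tau)+\mathbb E_i\bigl(1_{E_I}(B_\tau-B_i)\bigr)\\
&\le\mathbb E_i(v_\tau d_\tau)+\mathbb E_i\sum_{i\le u<\tau}\Delta R_u\Delta B_u .
\end{aligned}
$$
Moreover, $\mathbb E_i(v_\tau d_\tau)\le v_id_s+\lambda$. It remains to bound the last sum.

Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''(x)=r^{-1}(1+|x|/r)^{-3/2}$. Then $\varphi(x)\le2|x|$. By (4), the numbers $D_u:=D_\varphi(R_u,R_{u+1})$ satisfy $\mathbb E_i\sum_{i\le u<\tau}D_u\le2r$.

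Put $g_u:=1+(b_u+b_{u+1})/\lambda$. For $i\le u<\tau$ we have $|R_u|\le r(g_u-1)$, and there are two cases.

- If $|\Delta R_u|\le2rg_u$, then $D_u\ge(\Delta R_u)^2/\bigl(2r(3g_u)^{3/2}\bigr)$. Hence
$$
|\Delta R_u\Delta B_u|\le\epsilon D_u+3rg_u^{3/2}(\Delta B_u)^2/\epsilon .
$$
- If $|\Delta R_u|>2rg_u$, then $|R_{u+1}|\ge|\Delta R_u|/2>rg_u$, so $\tau=u+1$. Since $|\Delta R_u|\le1$,
$$
|\Delta R_u\Delta B_u|\le2\epsilon|R_\tau|+|\Delta B_u|1_{\{|\Delta B_u|>\epsilon\}} .
$$

The expected sum is therefore at most $\zeta_I+\epsilon rY_I$, where
$$
Y_I:=4+3\epsilon^{-2}\,\mathbb E_i\sum_{i\le u<s}g_u^{3/2}(\Delta B_u)^2 .
$$
Using $\mathbb E(\Delta B_u)^2\le\min(\omega_u,\omega_{u+1})$ and $b_s=0$, we obtain
$$
\mathbb EY_I\le4+\frac C{|I|}\sum_{i\le u<j}\omega_u\bigl(1+(b_u/\lambda)^{3/2}\bigr)\le C\eta^{-3/2}.
$$
Now let $r\downarrow r_I$. ∎

**Summing over the scales.** The next lemma is where the different scales compete for the same unit of probability.

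**Lemma 12.** *There are events $H_I\in\mathcal F_{i_I}$ with $\mathbb P(H_I)\ge0.98$ such that*
$$
\mathbb E_\theta\sum_I|I|\,\mathbb E(r_I1_{H_I})\le C .
$$

*Proof.* For a window $W$ with parent $W'$ put $f_W:=1_{E_W}-1_{E_{W'}}$. In generation 0 put $f_W:=1_{E_W}$.

Let $\Lambda\ge2$. If $W$ has a regular parent, let $G_W(\Lambda)$ be the event that $|B_u-B_{i_{W'}}|\le\Lambda\epsilon_W$ for all $u\in[i_{W'},i_W]$. Otherwise let it be the sure event. By Kolmogorov's inequality, $G_W(\Lambda)$ fails with probability at most $8/\Lambda^2$. We first show that
$$
\mathbb E_\theta\sum_W|W|\,\mathbb E\bigl(|f_W|1_{G_W(\Lambda)}\bigr)\le C\ln\Lambda. \tag{6}
$$

Windows without a regular parent contribute at most 8. For the others write $i':=i_{W'}$, $i:=i_W$, $\epsilon:=\epsilon_W$ and $z:=B_{i'}$. If $f_W\ne0$, one of $L_{i'},L_i$ exceeds $\epsilon$ and the other is at most $2\epsilon$.

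Consider first the outcomes where the former is at most $6\Lambda\epsilon$. Any number belongs to $(2^{-k},6\Lambda2^{-k}]$ for at most $C\ln\Lambda$ values of $k$. So by (5), applied to the windows and to their parents, these outcomes contribute at most $C\ln\Lambda$.

Let $O_W$ be the set of the remaining outcomes in $G_W(\Lambda)\cap\{f_W\ne0\}$. On $O_W$, one of $M_{i'},M_i$ exceeds $z+5\Lambda\epsilon$ and the other is at most $z+2\Lambda\epsilon$. Let $\ell_x:=D_\varphi$ for $\varphi=(\cdot-x)^+$ and $\varphi'=1_{(x,\infty)}$. Thus $\ell_x(p,p')$ equals $|p'-x|$ if exactly one of $p,p'$ exceeds $x$, and equals 0 otherwise. In particular, $\int\ell_x(p,p')\,\mathrm dx=(p'-p)^2/2$.

Let $\tau$ be the first $u\ge i'$ such that $|B_u-z|>\Lambda\epsilon$ or $u=i$. On $O_W$ we have $\tau=i$. By (4), applied conditionally on $\mathcal G_{i'}$,
$$
\begin{aligned}
\Lambda^2\epsilon^2\,\mathbb P(O_W)&\le\mathbb E\int_{z+3\Lambda\epsilon}^{z+4\Lambda\epsilon}\ell_x(M_{i'},M_\tau)\,\mathrm dx\\
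&\le\mathbb E\sum_{i'\le u<i}\int_{2\Lambda\epsilon}^{5\Lambda\epsilon}\ell_{B_u+x}(M_u,M_{u+1})\,\mathrm dx .
\end{aligned}
$$
In the last expression, each $u$ occurs for at most four windows per generation, and each $x$ occurs in at most two generations. Hence
$$
\sum_W|W|\,\mathbb P(O_W)\le4\Lambda^{-2}\sum_u\mathbb E(\Delta M_u)^2\le1,
$$
which proves (6).

Now put $\Lambda_m:=100(m+1)^2$, $f_{W,m}:=f_W1_{G_W(\Lambda_m)}$ and $p_{W,m}:=\mathbb E|f_{W,m}|$. Fix $W$ and $m$, and write $p:=p_{W,m}$, $X_u:=\mathbb E_uf_{W,m}$ and $\kappa:=\Lambda_mp$. Summing over the descendants $I$ of $W$ that lie $m$ generations below it, we claim that
$$
\sum_I\mathbb E\bigl(|X_{j_I}-X_{i_I}|\,1_{\{|X_{i_I}|\le\kappa\}}\bigr)\le5\cdot2^m\Lambda_mp. \tag{7}
$$
We may assume $p>0$. Take $\varphi(0)=\varphi'(0)=0$ and $\varphi''=1_{[-2\kappa,2\kappa]}$, so that $\varphi(x)\le2\kappa|x|$. For $|x|\le\kappa$ we have $D_\varphi(x,x')\ge\frac12|x'-x|\min(|x'-x|,\kappa)$, and therefore
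$$
|x'-x|\le2^{-m}p+2^{m+1}D_\varphi(x,x')/p .
$$
There are at most $4^m$ descendants, and they are consecutive. By (4), the expected sum of the corresponding values of $D_\varphi$ is at most $2\kappa p$. This gives (7).

For a window $I$ let $W_m$ be its $m$th ancestor, with $W_0=I$. Let $H_I$ be the event that, for all ancestors $W_m$, the event $G_{W_m}(\Lambda_m)$ holds and $|\mathbb E_{i_I}f_{W_m,m}|\le\Lambda_mp_{W_m,m}$. Then $H_I\in\mathcal F_{i_I}$, and $H_I$ fails with probability at most $\sum_m(8/\Lambda_m^2+1/\Lambda_m)<0.02$.

On $H_I$ we have $1_{E_I}=\sum_mf_{W_m,m}$. Since $|I|=4^{-m}|W_m|$, inequalities (7) and (6) give
$$
\mathbb E_\theta\sum_I|I|\,\mathbb E(r_I1_{H_I})\le\sum_m5\cdot2^{-m}\Lambda_m\,\mathbb E_\theta\sum_W|W|\,p_{W,m}\le C\sum_m2^{-m}\Lambda_m\ln\Lambda_m .
$$
The last series converges. ∎

*Proof of Proposition 9.* Since $\mathbb Ev_i\ge1/16$ and $v_i\le1/8$, we have $\mathbb P(v_i\ge1/32)\ge1/3$. Each of $e_I$, $\zeta_I$, $Y_I$ and $r_I1_{H_I}$ exceeds 20 times its mean with probability at most $1/20$. As $4/20+0.02<1/3$, there is an outcome in $H_I$ at which $v_i\ge1/32$ and none of the four exceeds 20 times its mean. Lemma 11 at this outcome gives
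$$
a_I\le C\bigl(1/N+\eta\beta_I+\mathbb Ee_I+\mathbb E\zeta_I+\eta^{-3/2}\epsilon_I\,\mathbb E(r_I1_{H_I})\bigr).
$$
Multiply by $\epsilon_I$, sum over $I$, and average over $\theta$. We have $\sum_I\epsilon_I\le8\sqrt N$. By (5),
$$
\mathbb E_\theta\sum_I\epsilon_I\,\mathbb Ee_I\le\int_{-1}^4\mathbb E\sum_k2^kL_{n(t)}1_{\{0<L_{n(t)}\le2^{-k}\}}\,\mathrm dt\le10 .
$$
Each $u$ belongs to $[i_I,j_I)$ for at most one window per generation, so
$$
\sum_I\epsilon_I\,\mathbb E\zeta_I\le2\sum_u\mathbb E(\Delta B_u)^2\le1 .
$$
Together with Lemmas 10 and 12, these bounds yield $S\le C\eta S+C\eta^{-3/2}$. A small absolute choice of $\eta$ bounds $S$. ∎

### 4.3 Proof of Theorem 3(a)

Prefixing the known observations turns $P_n^\iota$ into a measure $\bar P_n^\iota$ for the whole sequence $y_1,y_2,\dots$, without changing the distances. For any function $\phi$ on $\mathbf Y^m$, Sceptic can pay $\bar P_n^\iota(\phi)$ at step $n$ and receive $\bar P_{n+1}^\iota(\phi)$, where $P(\phi)$ denotes the integral.

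**Lemma 13.** *Let $\rho(d_1,\dots,d_N)>A$. Over any $N$ consecutive steps, Sceptic can keep his capitals nonnegative and guarantee the following. If the distances at these steps are $d_1,\dots,d_N$, then the geometric mean of his capitals has been multiplied by at least $6/5$ when the last pair of forecasts is announced.*

*Proof.* Number the steps $1,\dots,N$. Notice that $N\ge2$, since $A\ge2$. We define a concave value function and let Sceptic buy its supergradients.

An *$n$-model* is a finite set with two finite measures $\mu^{\mathrm I},\mu^{\mathrm{II}}$ and filtrations $\mathcal F_u\subseteq\mathcal G_u$, $n\le u\le N$, satisfying one condition. On each atom of $\mathcal F_u$ charged by both measures, the distance between the two conditional distributions on $\mathcal G_u$ must lie in $[d_u-1/N,d_u]$. The *value* of the model is $\sum_F\sqrt{\mu^{\mathrm I}(F)\mu^{\mathrm{II}}(F)}$, summed over the atoms of $\mathcal F_N$.

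Consider a 1-model in which both measures are probability measures. Take $\mathbb P:=(\mu^{\mathrm I}+\mu^{\mathrm{II}})/2$ and $M_u:=\frac12\mathbb E(\mathrm d\mu^{\mathrm I}/\mathrm d\mathbb P\mid\mathcal G_u)$. On an atom $F$ of $\mathcal F_u$ charged by both measures, and for $G\in\mathcal G_u$,
$$
\mathbb E(L_u1_G\mid F)=B_u(1-B_u)\bigl(\mu^{\mathrm I}(G\mid F)-\mu^{\mathrm{II}}(G\mid F)\bigr).
$$
On the other atoms $L_u=v_u=0$ almost surely. So (3) holds, and Proposition 9 implies $\mathbb Ev_N<1/16$. The value of the model is $\mathbb E\sqrt{8v_N}$, which is therefore at most $2^{-1/2}$.

Let $\alpha=(\alpha^{\mathrm I},\alpha^{\mathrm{II}})$ be a pair of finite measures on some $\mathbf Y^m$. Define $V_n(\alpha)$ as the supremum of the values of the $n$-models that admit a $\mathcal G_n$-measurable map into $\mathbf Y^m$ carrying $\mu^\iota$ to $\alpha^\iota$ for both $\iota$. Such models exist, since the two measures can be put on different atoms. The function $V_n$ is finite and nonnegative, and
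$$
V_n(s\alpha^{\mathrm I},t\alpha^{\mathrm{II}})=\sqrt{st}\,V_n(\alpha)\qquad(s,t>0).
$$
Disjoint unions of models show that $V_n$ is superadditive. Hence it is concave.

Call a pair $\alpha$ of probability measures on $\mathbf Y^m$ *$n$-admissible* if their distance lies in $[d_n-1/N,d_n]$. Put $w_n(\alpha):=V_{n+1}(\alpha)$ for $n<N$, and $w_N(\alpha):=1$. For $n$-admissible $\alpha$ and $m'\le m$, the marginals $\alpha|_{m'}$ on $\mathbf Y^{m'}$ satisfy
$$
V_n(\alpha|_{m'})\ge w_n(\alpha). \tag{8}
$$
Indeed, an $(n+1)$-model becomes an $n$-model if we let $\mathcal F_n$ be trivial and let $\mathcal G_n$ be generated by the map into $\mathbf Y^m$. For $n=N$, use $\mathbf Y^m$ itself. In particular, $w_1(\alpha)\le2^{-1/2}$ for 1-admissible $\alpha$.

Strictly positive $n$-admissible pairs exist for every $m\ge1$. So backward induction using (8) and concavity shows that every $V_n$ is positive at strictly positive pairs.

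Fix $q<1$ with $q^{3N}\sqrt2\ge6/5$. Sceptic stops betting if a distance differs from the prescribed one. Otherwise, at step $n$ he restricts both forecasts to $\mathbf Y^{m_n}$, for a large $m_n\ge m_{n-1}$, and mixes in a small amount of the uniform measure. Distances between the restrictions increase to the full distance. So he can obtain a strictly positive $n$-admissible pair $\alpha_n$ such that
$$
\alpha_n^\iota\ge q\,\bar P_n^\iota|_{m_n},\qquad\bar P_n^\iota(\phi_{n-1}^\iota)\ge q\,\alpha_n^\iota(\phi_{n-1}^\iota). \tag{9}
$$
The second condition applies for $n>1$ and refers to the strictly positive functions bought at the previous step. Write $w_n:=w_n(\alpha_n)$.

For $n<N$, take a supergradient of $V_{n+1}$ at $\alpha_n$. By homogeneity it defines a linear majorant of $V_{n+1}$ that is exact at $\alpha_n$. It is nonnegative because $V_{n+1}\ge0$. Adding a small constant, we get strictly positive functions $\phi_n^{\mathrm I},\phi_n^{\mathrm{II}}$ on $\mathbf Y^{m_n}$ with
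$$
\alpha_n^{\mathrm I}(\phi_n^{\mathrm I})+\alpha_n^{\mathrm{II}}(\phi_n^{\mathrm{II}})\le w_n/q,\qquad
\gamma^{\mathrm I}(\phi_n^{\mathrm I})+\gamma^{\mathrm{II}}(\phi_n^{\mathrm{II}})\ge V_{n+1}(\gamma)\quad\text{for all }\gamma .
$$
Apply the second inequality to the marginals of $(t\alpha_{n+1}^{\mathrm I},t^{-1}\alpha_{n+1}^{\mathrm{II}})$, use (8), and minimize over $t$. This and the first inequality give
$$
2\sqrt{\alpha_{n+1}^{\mathrm I}(\phi_n^{\mathrm I})\,\alpha_{n+1}^{\mathrm{II}}(\phi_n^{\mathrm{II}})}\ge w_{n+1},\qquad
2\sqrt{\alpha_n^{\mathrm I}(\phi_n^{\mathrm I})\,\alpha_n^{\mathrm{II}}(\phi_n^{\mathrm{II}})}\le w_n/q .
$$
Sceptic invests his whole capital against Forecaster $\iota$ in $\phi_n^\iota$. By (9), the geometric mean of his capitals is multiplied by at least $q^3w_{n+1}/w_n$. The product of these factors is at least $q^{3N}/w_1\ge6/5$. ∎

Now cut $d$ successively into the shortest blocks with $\rho>A$, possibly leaving an infinite remainder with $\rho\le A$. By Lemma 4, each block has $\rho^2\le A^2+4$.

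In each block Sceptic applies Lemma 13 to half of each capital and keeps the other half. Since $\sqrt{(1+s)(1+t)}\ge1+\sqrt{st}$, a completed block multiplies the geometric mean by at least $11/10$. An unfinished block multiplies it by at least $1/2$. If $l$ blocks are complete by step $N$, then
$$
\sqrt{\mathcal K^{\mathrm I}_{N-1}\mathcal K^{\mathrm{II}}_{N-1}}\ge\tfrac12(11/10)^l,\qquad\rho(d_1,\dots,d_N)^2\le(l+1)(A^2+4).
$$
This proves Theorem 3(a). ∎

### 4.4 Proofs of Theorem 2 and Proposition 6

*Proof of Theorem 2.* If $d_n\not\to0$, then $d$ is unattainable by Vovk's theorem. If $\rho(d)=\infty$, it is unattainable by Theorem 3(a) and Lemma 4.

Conversely, let $d_n\to0$ and $\rho(d)<\infty$. Choose $n_0$ with $d_n\le1$ for all $n\ge n_0$. Before step $n_0$ the forecasters announce any forecasts at the required distances. From then on, they and Reality use the construction of Sect. 4.1 for the tail of $d$. The potential $\Pi$ of Lemma 7 now starts from some finite value, so both capitals stay bounded. ∎

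*Proof of Proposition 6.* We use the setting of Lemma 7, identifying two elements of $\mathbf Y$ with $\pm1$. Divide time into blocks, the $l$th of length $2m_l+1$. Its first $2m_l$ observations are independent fair signs. If their sum is positive, its last observation is $k_l\operatorname{sign}x$, and otherwise it is 1. Here $k_l$ is a fair sign disclosed to the forecasters at the first step of the block, and $x$ is the signal of the last step, with means $\pm1/l$. All other signals have mean 0, so $\sum_na_n^2<\infty$.

The keys of later blocks are undisclosed, so the forecasters agree about those blocks. After $u$ observations of block $l$ the distance is therefore $c_lX_u$, where $c_l>0$ does not depend on $m_l$ and $X_u$ is the conditional probability that the sum is positive.

By the central limit theorem, as $m_l\to\infty$, the finite-dimensional distributions of $(X_{\lfloor2m_lt\rfloor})_{t\le1/2}$ converge to those of $\Phi(W_t/\sqrt{1-t})$. Here $W$ is Brownian motion and $\Phi$ is the standard normal distribution function. Brownian motion has infinite 2-variation on every interval almost surely (Lévy, 1940). The same holds for the limit process, since $W_t$ is a locally Lipschitz function of it and of $t$.

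Call block $l$ *exceptional* if the 2-variation of the profile within it is less than $l$. Choose $m_l$ so that this has probability at most $2^{-l}$. Add to $\Pi_n$ the conditional expectation of the number of exceptional blocks given $\xi_1,\dots,\xi_{n+1}$. As in Lemma 7, Sceptic's opponents can keep the sum at most 5. Then both capitals are bounded and at most five blocks are exceptional. The profile has infinite 2-variation, so $\rho=\infty$ by Lemma 4.

A smallest enforceable set would coincide with the set of attainable sequences, which is contained in $\{\rho<\infty\}$. So there is none. ∎

## 5 Comparison with known results

### 5.1 Long-term prediction

The closest earlier result is Theorem 4 of Vovk (2023a), which supplies the condition $d_n\to0$ in Theorem 2. To the best of our knowledge, the condition $\rho(d)<\infty$ and the converse are new. The proof of Theorem 3(a) uses only trading at successive prices. It therefore also applies to Vovk's protocol for radical probabilism (his Protocol 5), with no assumption of weak agreement.

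In the setting of Blackwell and Dubins (1962), the forecasts are the conditional distributions of two measures $P^{\mathrm I}\ll P^{\mathrm{II}}$ given the past observations. Both capitals are then bounded $P^{\mathrm I}$-almost surely, so every profile of positive $P^{\mathrm I}$-probability satisfies our criterion. We do not prove the converse in that setting, because our forecasters see signals and keys as well as observations.

Lemma 13 is an instance of the duality between betting and probabilistic models; compare Vovk (2023b) and Frongillo (2025). Lemma 7 uses the standard defensive argument of game-theoretic probability (Shafer and Vovk, 2019), and the keys in Sect. 4.1 are one-time pads (Shannon, 1949).

### 5.2 One-step-ahead prediction

The one-step-ahead theory goes back to Kakutani (1948) and Kabanov et al. (1977). In its game-theoretic form (Vovk, 2007, Theorem 2), Sceptic's logarithmic capital is at least a constant times the sum of the squared one-step distances. Theorem 3 gives the same expression when every disagreement is followed by complete agreement. In general the cost of a long-term disagreement also depends on the other disagreements that are open at the same time.

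### 5.3 Oscillations of martingales

Leike and Hutter (2014) give asymptotically matching bounds on how often a nonnegative martingale can cross shrinking intervals. Bruneau (1979) and, in game-theoretic form, Vovk (2010) bound variations by counting crossings at all scales. Corollary 5 shows that such counts do not determine attainability.

The identity (4) for $\varphi=(\cdot-x)^+$ is the discrete Tanaka formula. The two rules that determine $\rho$ resemble the definition of the atomic space $U^2$ of Koch and Tataru (2005), which consists of absolutely convergent sums of step functions with square-summable heights. We use no results about that space.

## 6 Conclusion

In Vovk's protocol, the sequences of distances that survive every test are exactly the null sequences with finite $\rho$. Three questions remain open here.

- Which profiles are attainable by forecasters who learn only from the observations?
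- Is there a simple explicit strategy for Theorem 3(a)? Ours is defined through a value function, and we have not tried to optimize the constants.
- Which sets of profiles are enforceable? Theorem 2 identifies their intersection, but by Proposition 6 the intersection is not one of them.
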